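# Nearly Tight Bounds on the Number of Operator Evaluations in Monotone Discrete Event Dynamic Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper determines, up to logarithmic factors, how many pointwise evaluations of a stationary dynamic programming operator are needed to bound the optimal cost within $\epsilon$, when the operator preserves the nondecreasing functions from a large finite ordered state set into $[0,1]$. For an effective horizon $N$, the approximate value iteration of Haurie and L'Ecuyer uses about $N^2/\epsilon$ evaluations. We prove that order $N/\epsilon$ is necessary. We also show that a randomized method obtains guaranteed bounds with this many expected evaluations, up to logarithms, for contracting and for locally contracting systems. An evaluation returns a minimizing action with its cost and transition law, and other computations are not counted.**

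**For contracting minimax systems with the same monotonicity and small $\epsilon\le 1/N$, every method needs order $N^2/\epsilon$ evaluations. There, approximate value iteration is optimal within a logarithmic factor.**

## I. Introduction

THIS paper asks how often a dynamic programming (DP) operator $T$ must be computed at a single state before the optimal cost $V^*$ can be enclosed between two close bounds. Each such evaluation is an optimization problem over the action set. In maintenance models this set is often a continuum, since it contains the date of the next intervention.

Haurie and L'Ecuyer [11] proposed an algorithm in which $T(V)$ is computed at finitely many points and then interpolated. Their bounds account for both the interpolation error and the finite number of iterations. They observed that the bounds can be guaranteed when $T(V)$ is a monotone function of the state, but found the guaranteed bounds too conservative for most uses [11, Remark 3.1 e)].

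The difficulty can be quantified. Scale the cost-to-go to $[0,1]$, and let $N$ be the effective horizon. An interpolation error is amplified about $N$ times, so an accuracy $\epsilon$ calls for about $N/\epsilon$ points. About $N$ iterations are made on these points, for a total of $N^2/\epsilon$ evaluations.

The same product appears in later work. Halman *et al.* [10] obtained fully polynomial approximation schemes for monotone, possibly time-dependent, programs with $N$ stages. Up to logarithms, they use $N/\epsilon$ points per stage for a relative error $\epsilon$. Chow and Tsitsiklis [4], [5] treated Lipschitz data. Without a mixing condition, their multigrid method does the work of about $N$ iterations on the finest grid. Jiang and Powell [12] used monotonicity in an asynchronous method and proved asymptotic convergence. We know of no published bound below $N^2/\epsilon$ for the class considered here.

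Existing lower bounds concern other questions. Goyal and Grand-Clément [9] and Lee and Ryu [13] count complete applications of $T$ by methods obeying a linear span condition. Chen and Wang [3] count accesses to the data of an unstructured model. Batziou *et al.* [1] review and improve the known query bounds for order-preserving contractions, without assuming monotonicity in the state.

We show that the answer depends on whether $T$ is a minimum or a minimax of affine maps. Let the state set consist of $w$ ordered lines, each with at least $N/\epsilon$ states. Let an evaluation return a minimizing action and its data. For $N\ge8$ and $\epsilon\le\min(1/96,1/N)$, the expected numbers of evaluations are as follows, up to constants and logarithms.

| Contracting monotone systems | Approximate value iteration | Best randomized method |
|---|---|---|
| One controller | $wN^2/\epsilon$ | $wN/\epsilon$ |
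| Minimax | $wN^2/\epsilon$ | $wN^2/\epsilon$ |

With one controller, the whole DP equation thus costs about as many evaluations as one iteration. This holds for any number of actions, without a mixing condition, and also for locally contracting systems. The second row shows that the gain cannot be derived from order preservation and contraction alone, which are the properties behind the bounds of [11].

Section II defines the systems and the measure of work. Section III gives the two lower bounds, and Section IV gives the algorithm which nearly attains the first. Section V applies it to continuous states and to Lipschitz costs. The longer proofs are collected in the Appendix.

## II. A Class of Monotone Decision Processes

We use the homogeneous form of the model [11, Section IV], with the finite state set

$$X=\{1,\dots,w\}\times\{1,\dots,M\}.$$

In a state $x=(i,k)$, the index $i$ identifies a *line*, such as an operating mode, and $k$ is a *level*, such as an age. An action $a\in A(x)$ has a cost $g(x,a)$ and discounted transition weights $p(y|x,a)\ge0$. Their sum $\alpha(x,a)\le1$ is the expected discount factor. For $V\in\boldsymbol R^X$, put $\|V\|=\max_x|V(x)|$ and

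$$H(V)(x,a)\triangleq g(x,a)+\sum_y p(y|x,a)V(y),\qquad T(V)(x)\triangleq\min_{a\in A(x)}H(V)(x,a). \tag{1}$$

The sets $A(x)$ may be infinite, provided that the minimum is attained.

A control law $\mu$ defines a cost vector $g_\mu$, a matrix $P_\mu$, and an operator $T_\mu(V)=g_\mu+P_\mu V$. Its cost is $V_\mu=\sum_{n\ge0}P_\mu^ng_\mu$, and $V^*=\inf_\mu V_\mu$. The law is $\epsilon$-optimal if $V_\mu\le V^*+\epsilon$.

Let $\mathcal K_0$ be the set of functions $X\to[0,1]$ which are nondecreasing along each line.

*Assumption 2.1:* A nonempty closed convex set $\mathcal K\subset\mathcal K_0$, closed under pointwise maxima, is known, and $T(\mathcal K)\subset\mathcal K$.

*Assumption 2.2:* For a known integer $N\ge2$, one of the following holds.

- Version $C$: $\alpha(x,a)\le1-1/N$ for all $x,a$.
- Version $LC$: $g(x,a)\ge1/N$ for all $x,a$.

The basic case is $\mathcal K=\mathcal K_0$. Other choices appear in Section V.

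*Remark 2.1:* Version $LC$ is the normalized form of the locally contracting model of [11]. That model assumes $g\ge K_1+K_2\alpha$ with $K_1+K_2>0$. It also assumes that some control law has $\alpha\le\delta_1<1$ and $g\le g_1$, where $g_1\ge0$. Put $b=g_1/(1-\delta_1)+K_2$, and replace $V$ by $(V+K_2)/b$. The costs become $(g+K_2(1-\alpha))/b\ge(K_1+K_2)/b$, and the operator maps $[0,1]^X$ into itself. One can then take any integer $N\ge\max(2,\,b/(K_1+K_2))$.

The following comparison properties are standard. A proof is included in the Appendix.

*Lemma 2.1:* Let Assumptions 2.1 and 2.2 hold, and let $V\in\mathcal K$ and $\delta\ge0$.

a) If $T_\mu(V)\le V$, then $V_\mu\le V$.

b) If $V\le T(V)+\delta$, then $V\le V^*+N\delta$.

c) $V^*\in\mathcal K$ and $T(V^*)=V^*$.

*Definition 2.1:* An *evaluation* takes any pair $(V,x)\in\boldsymbol R^X\times X$. It returns $T(V)(x)$, a minimizing action $a$, the cost $g(x,a)$, and the weights $p(\cdot|x,a)$. Ties are broken by a fixed rule which belongs to the system.

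An *$\epsilon$-method* for a class of systems learns about the system only through evaluations. On each system of the class, it returns a function $\hat V$ such that $\|\hat V-V^*\|\le\epsilon$ with probability at least $2/3$. It may be adaptive and randomized, and its other computations are free. Its *cost* is the supremum over the class of its expected number of evaluations.

For $0<u\le1$, write $\lfloor V\rfloor_u\triangleq u\lfloor V/u\rfloor$. A *sweep at resolution $u$* computes $\lfloor T(V)\rfloor_u$ for a given $V\in\mathcal K$. On each line, it locates by bisection the first level at which $T(V)$ reaches each positive multiple of $u$. This takes at most

$$(w/u)\lceil\log_2(M+1)\rceil \tag{2}$$

evaluations.

*Remark 2.2:* Consider version $C$ with $\mathcal K=\mathcal K_0$. The iteration $V:=\lfloor T(V)\rfloor_u$ is an instance of the approximate value iteration of [11]. If $\|V-V^*\|\le2\eta$, then $2N$ iterations with $u=\eta/(2N)$ leave an error of at most $2\eta e^{-2}+\eta/2<\eta$. Taking $\eta=1/2,1/4,\dots$ in turn gives an $\epsilon$-method of cost at most

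$$16\,wN^2\epsilon^{-1}\lceil\log_2(M+1)\rceil. \tag{3}$$

This argument applies to every contraction of $\mathcal K_0$ with modulus $1-1/N$.

## III. Lower Bounds on the Number of Evaluations

Throughout this section we suppose that

$$\mathcal K=\mathcal K_0,\qquad N\ge8,\qquad 0<\epsilon\le1/96,\qquad M\ge N/\epsilon. \tag{4}$$

The first theorem shows that the fine grid cannot be avoided.

*Theorem 3.1:* Under (4), every $\epsilon$-method for either version has cost at least $wN/(144\epsilon)$. This remains true on the deterministic systems which have at most two actions per state and belong to both versions.

*Proof:* Put $\gamma=1-4/N$, $\delta=12\epsilon/N$, and $n=\lfloor1/(2\delta)\rfloor$, so that $N/(48\epsilon)\le n\le M$. Let

$$\phi(i,k)=\tfrac12+\delta\min(k,n).$$

In the reference system, the controller may stay at $(i,k)$ or, if $k<n$, advance to $(i,k+1)$. A move from $x$ to $y$ has discount factor $\gamma$ and cost $\phi(x)-\gamma\phi(y)$. Hence $V^*=\phi$.

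For each state $z$ of level at most $n$, define another system by lowering the cost of staying at $z$ by $\delta$. Its optimal cost at $z$ is at most $\phi(z)-\delta/(1-\gamma)=\phi(z)-3\epsilon$. All costs are at least $2/N-\delta\ge1/N$, so all these systems satisfy both versions of Assumption 2.2.

To check Assumption 2.1, fix $V\in\mathcal K_0$ and a line $i$. The numbers $s_k=(1-\gamma)\phi(i,k)+\gamma V(i,k)$ are nondecreasing and lie in $[\delta,1]$. In the reference system,

$$T(V)(i,k)=\begin{cases}\min(s_k,\ s_{k+1}-\delta)&k<n,\\ s_k&k\ge n.\end{cases}$$

This is nondecreasing in $k$ and lies in $[0,1]$. The modification at $z=(i,k)$ lowers only the value at $z$, to $s_k-\delta$. This is nonnegative and, for $k>1$, at least $T(V)(i,k-1)$.

Now consider the event that the method never evaluates at $z$ and returns a function within $\epsilon$ of $\phi$. It has the same probability in the reference system and in the system modified at $z$. In the latter it is a failure, so its probability is at most $1/3$. In the reference system, each $z$ is therefore evaluated with probability at least $1/3$. Summing over the $wn$ choices of $z$ gives the result. ■

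*Remark 3.1:* By the same argument, a method whose bounds are always valid must evaluate at all these $wn$ states, even if its initial guess equals $V^*$. Accepting a probability of error of $1/3$ saves at most a factor of three on this example.

We turn to the second factor $N$ in (3). In a *minimax system*, an opponent answers the action $a$ with an action $a'$, and

$$T(V)(x)=\min_a\max_{a'}\Big\{g(x,a,a')+\sum_yp(y|x,a,a')V(y)\Big\}. \tag{5}$$

The action sets are finite, and the weights are nonnegative with sum at most $1-1/N$. We require $T(\mathcal K_0)\subset\mathcal K_0$, and $V^*$ denotes the fixed point of $T$. An evaluation returns the value, a minimizing $a$, and the data of all the answers to $a$. The upper bound (3) applies to these systems.

*Theorem 3.2:* There is an absolute constant $c>0$ such that, under (4), every $\epsilon$-method for minimax systems has cost at least

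$$c\,\frac{wN}{\epsilon}\,\min\Big(N,\frac1\epsilon\Big).$$

For $\epsilon\le1/N$, no choice of interpolation, order of updates, acceleration, or randomization can therefore improve (3) on this class by more than a factor of order $\log M$.

The proof, given in the Appendix, hides a chain of states which must be discovered almost one at a time. Hidden chains are familiar from lower bounds in convex optimization [16], [18]. The specific difficulty here is that monotonicity makes a large change of $T(V)$ at one state visible at many neighboring states. In the construction, each hidden state changes $T(V)$ by only $O(\epsilon/N)$, whatever $V$ is submitted.

## IV. An Algorithm Which Nearly Attains the Lower Bound

We return to one controller. An evaluation which returns the action $a$ at $x$ provides a linear inequality in an unknown function $W$,

$$W(x)-\sum_yp(y|x,a)W(y)\le g(x,a). \tag{6}$$

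The optimal cost satisfies (6). The submitted function $V$ violates it by exactly $V(x)-T(V)(x)$.

A usual cutting plane method might spend a complete fine sweep to find each violated inequality. Two observations avoid this. First, the trial functions can be chosen so that the *sum* of the violations encountered is small. Second, a violation of size $u$ is already visible in a sweep at resolution of order $u$.

Fix $0<\epsilon\le1/2$, and put

$$L\triangleq\lceil\log_2(64wMN/\epsilon)\rceil,\qquad B\triangleq5wL^3,\qquad R\triangleq90B. \tag{7}$$

The first observation is made precise by the next theorem, which is proved in the Appendix.

*Theorem 4.1:* Let $\mathcal C\subset\mathcal K_0$ be nonempty, closed, and convex. Let $f$ be a linear functional, and let $2^{1-L}\le\delta\le1$. There is a deterministic rule for proposing functions $V_1,V_2,\dots$ in $\mathcal C$ with the following property.

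After proposing $V_t$, the rule receives a linear inequality $\ell_t(\cdot)\le g_t$ such that $|\ell_t(\cdot)|\le2\|\cdot\|$ and $e_t\triangleq\ell_t(V_t)-g_t\le1$. If $W\in\mathcal C$ satisfies the first $n$ inequalities, then

$$f(V_t)\ge f(W)-B\qquad(t\le n), \tag{8}$$

$$\sum_{t\le n:\ e_t\ge\delta}e_t\le10\Big(B+\max_{\mathcal C}f-f(W)\Big). \tag{9}$$

The rule descends from the center of gravity method [16]. Means of log-concave densities are used as trial points by Paes Leme, Podimata, and Schneider [17], whose regret bound is linear in the dimension. The dimension here is $wM$, whereas $B$ depends on $M$ only through its logarithm. To obtain this, we keep one density for each size of violation, as Liu, Paes Leme, and Schneider [14] keep one potential for each scale. We then tilt the densities until their means coincide, using the log-Laplace transforms which also underlie the entropic barrier [2].

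The algorithm below combines this rule with the doubling of constraint weights due to Clarkson [6]. As in [7], the weights are updated from random estimates of the violations.

### Algorithm

① Set $\eta:=1/2$ and $\underline V:=0$. Let $\bar V$ be the greatest element of $\mathcal K$. Open an empty list of inequalities.

② Set $U:=\{x:\bar V(x)-\underline V(x)>\eta\}$. If $U$ is empty and $\eta>\epsilon$, halve $\eta$ and repeat ②.

*Stopping Rule:* If $U$ is empty and $\eta\le\epsilon$, return $\underline V$ and $\bar V$.

③ Set $\delta:=\eta/(16N)$, $n:=\lceil24R/\delta\rceil$, and $\omega(x):=1$ for all $x$. Start the rule of Theorem 4.1 afresh with

$$\mathcal C:=\{V\in\mathcal K:\underline V\le V\le\bar V\},\qquad f(V):=\frac{4B}{\eta|U|}\sum_{x\in U}V(x).$$

④ For $t=1,\dots,n$, obtain $V_t$ from the rule and do the following.

a) Draw $x_t$ with probability proportional to $\omega(x_t)$, and evaluate at $(V_t,x_t)$. Add the resulting inequality (6) to the list and pass it to the rule.

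b) Independently, draw $u_t$ uniformly in $[0,R/L]$. If $\delta\le u_t\le1$, make a sweep at resolution $u_t$, and double $\omega(x)$ at each state where

$$V_t(x)-\lfloor T(V_t)\rfloor_{u_t}(x)\ge2u_t.$$

⑤ Set $\tilde V:=(V_1+\dots+V_n)/n$ and make a sweep at resolution $\delta$. If

$$\tilde V\le\lfloor T(\tilde V)\rfloor_\delta+4\delta, \tag{10}$$

set $\underline V:=\max(\underline V,\ \tilde V-\eta/4)$.

⑥ Let $\bar V$ be the greatest element of $\mathcal K$ which satisfies all the listed inequalities. Return to ②.

The performance of the algorithm is described by the following theorem, also proved in the Appendix.

*Theorem 4.2:* Let Assumption 2.1 and either version of Assumption 2.2 hold, and let $0<\epsilon\le1/2$.

a) The inequalities $\underline V\le V^*\le\bar V$ hold throughout, whatever the random draws. On termination, $\bar V-\underline V\le\epsilon$.

b) On termination, every control law with $T_\mu(\bar V)=T(\bar V)$ is $\epsilon$-optimal. One more evaluation gives the action of such a law at any desired state.

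c) The expected number of evaluations is $O(wNL^4/\epsilon)$, with an absolute constant.

*Remarks 4.1:* a) Under (4), Theorems 3.1 and 4.2 determine the least cost within a factor $O(L^4)$. The lower bound permits errors, while the algorithm makes none.

b) The minimum in (1) is used twice. It makes (6) valid for $V^*$, and it makes $T$ concave, which justifies the averaging in ⑤. Neither property holds for (5) in general.

c) Only evaluations are counted. The rule involves integrals in dimension $|X|$, and no saving in arithmetic operations is claimed.

d) The algorithm uses both randomization and the data of the minimizing actions. We do not know whether either can be dispensed with.

## V. Examples: Continuous States and Lipschitz Costs

Consider first a system of version $C$ on $[0,1]^d$, where the coordinates may measure the wear of $d$ components. Suppose that the minima are attained, and that $T$ preserves the coordinatewise nondecreasing Borel functions with values in $[0,1]$. Suppose also that its fixed point $V^*$ has Lipschitz constant $\Lambda\ge1$ for the maximum norm.

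Take $M=\lceil2\Lambda N/\epsilon\rceil$, and round each next state upward to the grid $\{1/M,\dots,1\}^d$. The resulting finite system satisfies Assumption 2.1, with $w=M^{d-1}$ and with $\mathcal K$ the set of coordinatewise nondecreasing functions from the grid into $[0,1]$.

Its operator moves the restriction of $V^*$ by at most $(1-1/N)\Lambda/M$. Its fixed point is therefore within $(N-1)\Lambda/M$ of $V^*$ on the grid. After extension to the cube by rounding, the error is at most $N\Lambda/M\le\epsilon/2$.

For fixed $d$ and $\Lambda$, Theorem 4.2 with accuracy $\epsilon/2$ thus gives a guaranteed $\epsilon$-approximation on the whole cube with

$$O\big((N/\epsilon)^d\log^4(N/\epsilon)\big) \tag{11}$$

expected evaluations. This is a polylogarithmic number per grid point. When $d=1$, the constant $\Lambda$ enters only through the logarithm.

Monotonicity can also be replaced by Lipschitz continuity. Consider a system of version $C$ on a grid of the same form, whose operator preserves the 1-Lipschitz functions with values in $[0,1]$. Replace $V(x)$ by $(V(x)+x_d)/2$, and $g(x,a)$ by

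$$\tfrac12\Big(g(x,a)+x_d-\sum_yp(y|x,a)\,y_d\Big).$$

The transformed functions are nondecreasing in $x_d$, take values in $[0,1]$, and form a closed convex set which is closed under maxima. Assumption 2.1 holds, and (11) follows again for fixed $d$ and $M=O(N/\epsilon)$.

## Appendix
## Proofs of the Results of Sections II–IV

A nonempty compact set of functions which is closed under maxima has a greatest element, namely the maximizer of $\sum_xV(x)$. This justifies steps ① and ⑥.

*Proof of Lemma 2.1:* a) Since $V\ge0$, we have $\sum_{t<n}P_\mu^tg_\mu\le T_\mu^n(V)\le V$ for all $n$.

b) Let $V_0$ be the greatest element of $\mathcal K$. Then $T(V_0)\le V_0$, so a) gives $V^*\le1$. For any $\mu$, iterating $V\le T_\mu(V)+\delta$ gives

$$V\le\sum_{t<n}P_\mu^tg_\mu+\delta\sum_{t<n}P_\mu^t\mathbf 1+P_\mu^nV.$$

In version $C$, the limit yields $V\le V_\mu+N\delta$. In version $LC$, we have $\sum_tP_\mu^t\mathbf 1\le NV_\mu$. Wherever $V_\mu$ is finite, the last term therefore tends to zero, and $V\le(1+N\delta)V_\mu$. Take the infimum over $\mu$ and use $V^*\le1$.

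c) The functions $T^n(V_0)$ decrease to a limit in $\mathcal K$. This limit is a fixed point, because $T$ is nonexpansive. It equals $V^*$ by a), and by b) with $\delta=0$. ■

*Proof of Theorem 3.2:* We construct a random system, show that an accurate answer locates its hidden states, and then bound the probability of locating them.

*1) The system.* Put

$$\gamma=1-1/N,\qquad D=12\epsilon,\qquad\delta=D/N,\qquad m=\min\big(N,\lfloor1/(96\epsilon)\rfloor\big).$$

Then $m\ge1$ and $4mD\le1/2$. Let $l=\lfloor1/(8m\delta)\rfloor\ge1$ and $n=4ml$, so that

$$1/(4\delta)\le n\le1/(2\delta)\le M.$$

Divide the states of level at most $n$ into $4m$ blocks of equal size,

$$X_b=\{(i,k):(b-1)l<k\le bl\},\qquad b=1,\dots,4m.$$

On $X_b$, put $\phi(i,k)=k\delta+bD$. Thus $D\le\phi\le1$. For any $V\in\boldsymbol R^X$, define

$$h_b(V)=\min\Big(D,\ \max\big(0,\ \max_{y\in X_b}(\phi(y)-V(y))\big)\Big).$$

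Let $\zeta(V)$ be the $(m+1)$th largest of these $4m$ numbers, and let

$$I(V)=\{b:h_b(V)>\zeta(V)\}.$$

Always $|I(V)|\le m$. We omit the argument $V$ when it is clear.

Draw $z_1,\dots,z_m$ independently and uniformly among the $wn$ states of the blocks. Let $b_j$ be the block of $z_j$. Define

$$F_0(V)(x)=\phi(x)-\gamma\max\big(h_b,\ \min(h_b+\delta,\zeta)\big)\qquad(x\in X_b),$$

$$S_j(V)=\phi(z_j)-\gamma\min\big(h_{b_j}+\delta,\ h_{b_1},\dots,h_{b_{j-1}}\big).$$

At levels above $n$, put $F_0(V)(x)=1$. For $j=1,\dots,m$, let $F_j$ agree with $F_{j-1}$, except that

$$F_j(V)(z_j)=\min\big(F_{j-1}(V)(z_j),\ S_j(V)\big).$$

The operator of the system is $T=F_m$.

For $x\in X_b$ and any $V$,

$$0\le\gamma h_b\le\phi(x)-T(V)(x)\le\gamma(h_b+\delta)\le D. \tag{A.1}$$

Along a line, $\phi$ increases by $\delta$ at each step within a block, and by $\delta+D$ between blocks. Hence (A.1) gives $T(V)\in\mathcal K_0$.

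Each of $F_0(\cdot)(x)$ and $S_j$ is built by finitely many minima and maxima from constants and from functions of the form $\text{constant}+\gamma V(y)$. By distributivity, it is a minimum of maxima of such terms. This gives a representation (5). List first the actions arising from $F_0$, and then those arising from $S_1,S_2,\dots$. Break ties in favor of the first action listed. In this way each $F_j$ is a minimax system which depends only on $z_1,\dots,z_j$.

*2) The fixed point.* In this step, $h_b=h_b(V^*)$. By (A.1), $h_b=\max_{X_b}(\phi-V^*)$.

Let $h'$ be the largest $h_b$ among the blocks containing no $z_j$. At most $m$ blocks have a larger value, so $\zeta\le h'$. The equation $V^*=F_0(V^*)$ on the blocks containing no $z_j$ gives $h'\le\gamma h'$. Hence $h'=0$.

The inequality $V^*(z_j)\le S_j(V^*)$ gives

$$h_{b_j}\ge\gamma\min\big(h_{b_j}+\delta,\ h_{b_1},\dots,h_{b_{j-1}}\big).$$

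If the first term attains the minimum, then $h_{b_j}\ge\gamma\delta/(1-\gamma)=\gamma D$. By induction on $j$, it follows in all cases that

$$h_{b_j}\ge\gamma^jD\ge\gamma^ND\ge D/4=3\epsilon.$$

Suppose that $\|\hat V-V^*\|\le\epsilon$. Then $h_{b_j}(\hat V)\ge2\epsilon$ for all $j$, whereas $h_b(\hat V)\le\epsilon$ on the other blocks. Thus $\zeta(\hat V)\le\epsilon$, and

$$b_1,\dots,b_m\in I(\hat V). \tag{A.2}$$

*3) The probability of success.* Say that an evaluation at $(V,x)$ *hits* $j$ if

$$x=z_j\qquad\text{and}\qquad b_1,\dots,b_{j-1}\in I(V).$$

If $x=z_j$ but $j$ is not hit, then one of $h_{b_1},\dots,h_{b_{j-1}}$ is at most $\zeta$, so $S_j(V)\ge F_0(V)(x)$. Consequently, an evaluation which hits no index above $j$ receives the same complete answer from $T$ as from $F_j$.

Fix a deterministic method making at most $q$ evaluations, and extend it arbitrarily to inconsistent sequences of answers. The *pattern* of a run consists of the times $t_1<\dots<t_r$ at which the largest index hit so far increases, together with its new values $j_1<\dots<j_r$. Put $j_0=0$.

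For a fixed pattern, consider a fictitious run in which evaluation $t$ is answered by $F_{j_s}$, where $s$ is the number of times $t_1,\dots,t_r$ not exceeding $t$. Whenever the real run has this pattern, the two runs coincide. In the fictitious run, the pair submitted at time $t_s$ depends only on $z_1,\dots,z_{j_{s-1}}$, and the output depends only on $z_1,\dots,z_{j_r}$.

Success with this pattern therefore imposes one condition on each $z_j$, in terms of the preceding ones.

- If $j$ is one of $j_1,\dots,j_r$, then $z_j$ must be a specified state. This has conditional probability at most $1/(wn)$.
- For any other $j$, the block $b_j$ must lie in a specified set of at most $m$ blocks, by the definition of a hit or by (A.2). This has conditional probability at most $1/4$.

Summing over the patterns, the probability of success is at most

$$\sum_r\binom qr\binom mr(wn)^{-r}4^{-(m-r)}\le2^{-m}\exp\Big(\frac{4q}{wn}\Big). \tag{A.3}$$

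Conditioning on the random draws extends (A.3) to randomized methods.

Finally, take an $\epsilon$-method of cost $Q$, and stop it if it asks for more than $12Q$ evaluations. By Markov's inequality it still succeeds with probability at least $7/12$. Then (A.3) gives

$$\frac{48Q}{wn}\ge m\ln2-\ln\frac{12}7\ge m\ln\frac76\ge\frac m7.$$

Since $n\ge N/(48\epsilon)$ and $m\ge\min(N,1/\epsilon)/192$, the theorem follows. ■

The next proof uses Grünbaum's inequality in the following form [15, Lemma 5.12]: *under a log-concave probability density on a Euclidean space, every closed half-space containing the mean has probability at least $1/e$.*

*Proof of Theorem 4.1:* We first define one density for each size of violation, then the rule, and then its update.

*1) The densities.* We use the dyadic differences of [8]. Let $2^{v(k)}$ be the largest power of two dividing $k$. With the convention $V(i,0)=0$, put

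$$c_{ik}(V)=V(i,k)-V(i,k-2^{v(k)}),\qquad |V|_*=\sum_{i,k}|c_{ik}(V)|.$$

The map $V\mapsto(c_{ik}(V))$ is a linear bijection. Each value $V(i,k)$ is a sum of at most $L$ distinct coefficients, one for each nonzero binary digit of $k$.

For a fixed $v$, the intervals $(k-2^v,k]$ with $v(k)=v$ are disjoint. There are at most $L$ values of $v$. Therefore

$$|V|_*\le wL\qquad\text{for }V\in\mathcal K_0. \tag{A.4}$$

Let $J=\lfloor\log_2(1/\delta)\rfloor+1\le L$, and put $r_j=2^{j-2}\delta$ for $j=1,\dots,J$. Then $r_j\le1/2$ and $\sum_jr_j\le1$. Every number in $[\delta,1]$ lies in exactly one interval $[2r_j,4r_j)$.

Let $\pi_j$ be the probability law on $\boldsymbol R^X$ with density proportional to $\exp(-4L|\xi|_*/r_j)$. It is symmetric and log-concave. Under $\pi_j$, the coefficients are independent Laplace variables, and

$$E\exp\big(\pm2Lc_{ik}(\xi)/r_j\big)=4/3.$$

Markov's inequality and a union bound give

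$$\pi_j\{\|\xi\|>r_j\}\le2|X|(4/3)^Le^{-2L}\le\big(8/(3e^2)\big)^L\le\tfrac12. \tag{A.5}$$

*2) The rule.* The rule keeps polytopes $G_1,\dots,G_J$, each initially equal to $[-1,2]^X$. Let $W$ be as in the theorem. We shall maintain

$$G_j\supset\{V:\|V-W\|\le r_j\}\qquad(j=1,\dots,J), \tag{A.6}$$

which holds initially. Define the finite convex functions

$$\psi_j(\theta)=\ln\int_{G_j}e^{\langle\theta,V\rangle}\pi_j(dV),$$

$$\Psi(\theta_1,\dots,\theta_J)=\sum_jr_j\psi_j(\theta_j)+\max_{V\in\mathcal C}\Big\{f(V)-\sum_jr_j\langle\theta_j,V\rangle\Big\}.$$

By (A.4) and the triangle inequality, the density of $\pi_j$ at $W+\xi$ is at least $\exp(-4wL^2/r_j)$ times its density at $\xi$. Using (A.6) and symmetry, we obtain

$$\psi_j(\theta)\ge\langle\theta,W\rangle-\frac{4wL^2}{r_j}+\ln\int_{\|\xi\|\le r_j}\cosh\langle\theta,\xi\rangle\,\pi_j(d\xi). \tag{A.7}$$

The last integral is at least $1/2$ by (A.5), and it tends to infinity with $\|\theta\|$.

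Substitute (A.7) in $\Psi$, and take $V=W$ in the maximum. The terms $\langle\theta_j,W\rangle$ cancel. It follows that $\Psi$ tends to infinity at infinity, and so attains its minimum. Denoting by $\Phi_t$ this minimum before the $t$th proposal, we also get

$$\Phi_t\ge f(W)-4wL^2J-\ln2\ge f(W)-B. \tag{A.8}$$

Let $(\theta_j)$ be a minimizer. Each $\psi_j$ is differentiable. Since $\mathcal C$ is compact and convex, the subgradients of the maximum term are the vectors $(-r_jV)_j$ for which $V$ attains the maximum. The condition $0\in\partial\Psi$ thus yields a function $V_t\in\mathcal C$ which attains the maximum and satisfies

$$\nabla\psi_j(\theta_j)=V_t\qquad\text{for every }j. \tag{A.9}$$

The rule proposes this $V_t$. Its construction does not involve $W$.

By convexity, $\psi_j(\theta_j)-\langle\theta_j,\nabla\psi_j(\theta_j)\rangle\le\psi_j(0)\le0$. Hence

$$\Phi_t=f(V_t)+\sum_jr_j\big(\psi_j(\theta_j)-\langle\theta_j,V_t\rangle\big)\le f(V_t). \tag{A.10}$$

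Together with (A.8), this proves (8).

*3) The update.* If $e_t<\delta$, nothing is changed. Otherwise, take the index $j$ with $2r_j\le e_t<4r_j$, and set

$$G_j:=G_j\cap\{V:\ell_t(V)\le\ell_t(V_t)\}.$$

For $\|\xi\|\le r_j$, we have $\ell_t(W+\xi)\le g_t+2r_j\le\ell_t(V_t)$. Thus (A.6) is preserved. Also $\ell_t\ne0$, because $\ell_t(V_t)>\ell_t(W)$.

Before the update, the probability law proportional to $e^{\langle\theta_j,V\rangle}\pi_j(dV)$ on $G_j$ has a log-concave density. By (A.9), its mean is $V_t$. Grünbaum's inequality shows that the update removes at least a fraction $1/e$ of its mass.

The value $\psi_j(\theta_j)$ therefore decreases by at least $-\ln(1-1/e)>0.4$. Evaluating the new $\Psi$ at the old minimizer gives

$$\Phi_{t+1}\le\Phi_t-0.4\,r_j\le\Phi_t-e_t/10.$$

Now $\Phi_1\le\max_{\mathcal C}f$ by (A.10), and $\Phi_{n+1}\ge f(W)-B$ by (A.8). Summation proves (9). ■

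*Proof of Theorem 4.2:* Call one execution of ③–⑥ a *pass*. Throughout, $\eta>\epsilon/2$, so $\delta\ge2^{1-L}$. The functional in (6) is bounded by $2\|\cdot\|$. Its violation is at most $1$, since $V_t$ and $T(V_t)$ lie in $\mathcal K$. Theorem 4.1 therefore applies to any pass which begins with $V^*\in\mathcal C$.

a) By Lemma 2.1 c), $V^*$ belongs to $\mathcal K$ and satisfies every inequality (6). The set of functions in $\mathcal K$ satisfying the listed inequalities is compact. It is closed under maxima, because $p\ge0$. Hence $\bar V$ exists, dominates $V^*$, and can only decrease from one pass to the next.

If (10) holds, then $\tilde V\le T(\tilde V)+4\delta$. Since $\tilde V\in\mathcal K$, Lemma 2.1 b) gives $\tilde V-\eta/4\le V^*$. By induction, $\underline V\le V^*\le\bar V$ always holds, and every pass begins with $V^*\in\mathcal C$. The final accuracy follows from the stopping rule.

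b) The function $V'=\max(\bar V,T(\bar V))$ belongs to $\mathcal K$. For each listed pair $(x,a)$,

$$V'(x)\le H(\bar V)(x,a)\le H(V')(x,a).$$

Thus $V'$ satisfies the listed inequalities, and $V'\le\bar V$. It follows that $T_\mu(\bar V)=T(\bar V)\le\bar V$. Lemma 2.1 a) gives $V_\mu\le\bar V\le V^*+\epsilon$.

c) We first show that, whatever happened earlier, a pass satisfies (10) with probability at least $1/2$. All expectations in this part of the argument are conditional on the earlier passes.

At the start of a pass, $\bar V-\underline V\le2\eta$. Hence $\max_{\mathcal C}f-f(V^*)\le8B$. Put

$$\rho_t=V_t-T(V_t),\qquad\rho'_t(x)=\rho_t(x)\,1_{\{\rho_t(x)\ge\delta\}}.$$

By (9) with $W=V^*$, every realization of the pass satisfies

$$\sum_{t=1}^n\rho'_t(x_t)\le90B=R. \tag{A.11}$$

Let $\omega_t$ be the weights before step $t$, and let $\Omega_t=\sum_x\omega_t(x)$. Write $E_t$ for expectation conditional on the history before step $t$. This history determines $V_t$ and $\omega_t$. Let $\sigma_t(x)$ be the corresponding conditional probability that $\omega(x)$ is doubled at step $t$.

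We have $\rho_t\le V_t-\lfloor T(V_t)\rfloor_u<\rho_t+u$. Doubling therefore occurs whenever $\delta\le u_t\le\rho_t(x)/2$, and it occurs only if $\delta\le u_t<\rho_t(x)$. Consequently,

$$\frac LR\Big(\frac{\rho_t(x)}2-\delta\Big)\le\sigma_t(x)\le\frac LR\,\rho'_t(x). \tag{A.12}$$

Using $\ln(1+s)\le s$ and the law of $x_t$, we find

$$E_t\ln\frac{\Omega_{t+1}}{\Omega_t}\le\sum_x\frac{\omega_t(x)}{\Omega_t}\sigma_t(x)\le\frac LR\,E_t\,\rho'_t(x_t).$$

Summing over $t$ and using (A.11) gives

$$E\ln\Omega_{n+1}\le\ln|X|+L\le2L. \tag{A.13}$$

For each $x$,

$$E_t\frac{\omega_t(x)}{\omega_{t+1}(x)}=1-\frac{\sigma_t(x)}2\le e^{-\sigma_t(x)/2}.$$

The variable $Y(x)=\exp\big(\tfrac12\sum_t\sigma_t(x)\big)/\omega_{n+1}(x)$ therefore has expectation at most $1$. Moreover,

$$\tfrac12\max_x\sum_t\sigma_t(x)\le\ln\Omega_{n+1}+\ln\sum_xY(x).$$

By (A.13) and Jensen's inequality, the right side has expectation at most $3L$. Markov's inequality, applied to the nonnegative left side, shows that $\max_x\sum_t\sigma_t(x)\le12L$ with probability at least $1/2$.

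On this event, the concavity of $T$ and (A.12) give

$$\tilde V-T(\tilde V)\le\frac1n\sum_t\rho_t\le2\delta+\frac{24R}n\le3\delta.$$

This implies (10).

We next bound the number of passes. Consider a pass satisfying (10), and let $\underline V'$ and $\bar V'$ be the new bounds. The function $\bar V'$ lies in $\mathcal C$ and satisfies every inequality of the pass. Apply (8) with $W=\bar V'$ and average over $t$. The mean of $\bar V'-\tilde V$ over $U$ is then at most $\eta/4$.

Since $\underline V'\ge\tilde V-\eta/4$, the nonnegative function $\bar V'-\underline V'$ has mean at most $\eta/2$ over $U$. At most half of the states of $U$ keep a gap larger than $\eta$. No state enters $U$ while $\eta$ is fixed. Thus $\log_2|X|+1\le L$ successful passes suffice to empty $U$, and the expected number of passes for each $\eta$ is at most $2L$.

Finally, by (2), the expected number of evaluations in a pass, conditional on the earlier passes, is at most

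$$n\Big(1+\frac LR\int_\delta^1\frac{wL}u\,du\Big)+\frac{wL}\delta\le2n+\frac{wL}\delta=O\Big(\frac{wNL^3}\eta\Big).$$

Whether a pass is started depends only on the earlier passes. The expected total for a given $\eta$ is therefore $O(wNL^4/\eta)$. The sum of $1/\eta$ over the values used is less than $4/\epsilon$, which proves c). ■

## References

[1] E. Batziou, J. Fearnley, S. Gordon, R. Mehta, and R. Savani, "Monotone contractions," arXiv:2411.10107.

[2] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," in *Proc. Conf. Learning Theory*, 2015.

[3] Y. Chen and M. Wang, "Lower bound on the computational complexity of discounted Markov decision problems," arXiv:1705.07312.

[4] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, pp. 466–488, 1989.

[5] ——, "An optimal one-way multigrid algorithm for discrete-time stochastic control," *IEEE Trans. Automat. Contr.*, vol. 36, pp. 898–914, 1991.

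[6] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, pp. 488–499, 1995.

[7] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, vol. 59, no. 5, 2012.

[8] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Software: Practice and Experience*, vol. 24, pp. 327–336, 1994.

[9] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Oper. Res.*, vol. 71, pp. 517–535, 2023.

[10] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, pp. 1725–1796, 2014.

[11] A. Haurie and P. L'Ecuyer, "Approximation and bounds in discrete event dynamic programming," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 227–235, 1986.

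[12] D. R. Jiang and W. B. Powell, "An approximate dynamic programming algorithm for monotone value functions," *Oper. Res.*, vol. 63, pp. 1489–1511, 2015.

[13] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," in *Advances in Neural Information Processing Systems*, 2023.

[14] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2021.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, vol. 30, pp. 307–358, 2007.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[17] R. Paes Leme, C. Podimata, and J. Schneider, "Density-based algorithms for corruption-robust contextual search and convex optimization," arXiv:2206.07528.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.
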